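\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cT}{\mathcal T}
\newcommand{\cS}{\mathcal S}
\newcommand{\hK}{\widehat K}
\newcommand{\hH}{\widehat H}
\newcommand{\hZ}{\widehat Z}
\newcommand{\hn}{\widehat n}

\title{The Spike Threshold of a Distribution with Bounded Marginal Moments: Exact Phase Transition in Proportional Dimension and Root-$N$ Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

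\begin{document}
\maketitle

\begin{abstract}
We determine, for each individual population, how large a spiked eigenvalue must be in order to be seen in $N$ observations when no model is assumed. We consider levels $z$ that exceed all but boundedly many eigenvalues of $\Sigma=\E xx^\top$ by a fixed factor. Let $\rho(z)$ be the top eigenvalue of the kernel $N^{-1}\{x^\top(z-\Sigma)^{-1}x'\}^2$, with the resolvent restricted to the bulk. If the standardized one-dimensional marginals have bounded moments of some order above four, a single tuning-free estimator recovers every such spike with $\rho\le1-\tau$ at the relative rate $N^{-1/2}$, provided the trace is at most polynomially larger than the spike. Conversely, suppose that all marginal moments are bounded, the dimension is $O(N)$ and $\|\Sigma\|=O(z)$. Then for \emph{every} population with $\rho(z)\ge1+\tau$, spikes of size $z$ can be planted so that no test detects them consistently. For independent components, $\rho=1$ is the Baik--Ben Arous--P\'ech\'e threshold. We use neither independence of components nor concentration of quadratic forms, and the Marchenko--Pastur equation may fail.
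\end{abstract}

\tableofcontents

\section{Introduction}

The leading eigenvalues of a covariance matrix measure the strength of its principal components. In the spiked model of \cite{Joh}, such an eigenvalue creates an outlier in the sample spectrum only if it exceeds a critical value \cite{BBP,BS,BY}. Above that value, the estimators of \cite{Mes,BD} are designed to remove the bias of the outlier. Jing, Li, Xie, Zhang and Zhou \cite{JLXZZ} studied local laws under general growth rates of the dimension and used them to obtain the rate $N^{-1/2+\epsilon}$ for spike estimates.

In these works an observation is a linear image of independent variables. Both the critical value and the estimators come from the Marchenko--Pastur equation, which already fails for elliptical distributions and Gaussian mixtures \cite{EK,LY}. This paper asks what the critical value is for a general distribution, and whether it can be reached without knowing that distribution.

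Let $X=(x_1,\dots,x_N)$ consist of independent copies of a vector $x\in\R^M$ with law $P$, and put
\[
W=\frac1NX^\top X,\qquad \Sigma=\E xx^\top=\sum_{j=1}^M\sigma_ju_ju_j^\top,\qquad \sigma_1\ge\sigma_2\ge\cdots,
\]
with $\sigma_j=0$ for $j>M$. For centered data $\Sigma$ is the covariance matrix; centering is not used in the proofs. The dimension $M$, the law $P$ and a level $z>0$ may depend on $N$, while $\tau\in(0,1/2]$ is fixed. We work with the following conditions.

\begin{itemize}
\item[] {\bf Assumption (A1).} For some fixed $p>4$ and $\kappa_p<\infty$,
\[
\|\langle x,u\rangle\|_{L^p}\le\kappa_p\|\langle x,u\rangle\|_{L^2}\quad\text{for all }u\in\R^M.
\]
\item[] {\bf Assumption (A2).} For an integer $0\le r\le1/\tau$, we have $\sigma_{r+1}\le(1-\tau)z$.
\item[] {\bf Assumption (A3).} Assumption (A1) holds for every $p$, with $\kappa_p$ nondecreasing in $p$. Moreover $M\le N/\tau$ and $\sigma_1\le z/\tau$.
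\end{itemize}

Assumption (A1) involves only one-dimensional marginals. Assumption (A2) places $z$ above the population bulk. Assumption (A3) is needed only for the two-sided result and for the lower bound on estimation. The quantity that governs the problem is
\begin{equation}\label{rho}
\rho(z)=\frac1N\sup_{\|S\|_F=1}\E\big(x^\top R^{1/2}SR^{1/2}x\big)^2,\qquad R=R(z)=\sum_{j>r}\frac{u_ju_j^\top}{z-\sigma_j}.
\end{equation}
Equivalently, $\rho(z)$ is the largest eigenvalue of the kernel $(x^\top Rx')^2/N$ on $L^2(P)$. It is nonincreasing in $z$. We obtain three results.

\begin{itemize}
\item[] {\bf Phase transition.}
For white Gaussian data, subcritical spikes cannot be detected consistently \cite{OMH,PWBM}. Thresholds given by an operator norm are known for low-rank signals in independent inhomogeneous noise \cite{GKKZ}. These results concern specified models. Under (A1) alone, the bounds of \cite{Tik,AZ} estimate $\Sigma$ in operator norm, but their error does not vanish when the effective rank is comparable to $N$.

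Under (A2) and (A3), we prove that the detection threshold of each law $P$ is given by $\rho(z)=1$ (Theorem \ref{thm:exact}). The lower bound does not select a least favorable member of a class. It holds at the given $P$, which may be discrete or have arbitrarily dependent coordinates.

\item[] {\bf Green function laws.}
The Marchenko--Pastur equation survives dependence when quadratic forms concentrate \cite{BZ}, and so do the local laws \cite{FMPW,MM}. Without such concentration, a few long observations can determine the largest sample eigenvalues \cite{DXYZ}.

We show that after a correction of the diagonal of $W$, entrywise and isotropic laws hold under (A1) at real levels above the bulk with $\rho\le1-\tau$ (Theorem \ref{thm:green}). This theorem gives both sides of the transition, because the determinant of the corrected matrix also controls the likelihood ratio in the lower bound.

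\item[] {\bf Convergence rate of spiked eigenvalue estimates.}
The entrywise local law in \cite{JLXZZ} says that the Green function of $W$ has a nearly constant diagonal. In our setting this is false, so we impose it as the constraint of a convex program. Under (A1), the resulting estimator has relative error $O_P(N^{-1/2})$ at each spike that satisfies (A2) and $\rho\le1-\tau$, if $\tr\Sigma$ is at most polynomially larger than the spike (Theorem \ref{thm:est}). It needs neither the multiplicities of the spikes nor gaps between them.
\end{itemize}

Several ingredients have precedents. Following a resolvent through rank-one updates is the barrier method of \cite{BSS,SV,CT}, and moving the spectral parameter to cancel a drift is the method of characteristics \cite{SW}. Rescaling or reweighting observations to remove the bias of an inverse appears in \cite{DLDM,NLLM}. Semidefinite programs over correlation matrices reach the spectral threshold for deformed Gaussian Wigner matrices \cite{MS}.

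Section \ref{sec:main} states the phase transition and Section \ref{sec:green} proves the Green function laws. Sections \ref{sec:count} and \ref{sec:exact} prove the two theorems of Section \ref{sec:main}. Section \ref{sec:app} treats estimation.

\section{Phase transition}\label{sec:main}

Inequalities between symmetric matrices are meant in the sense of quadratic forms, and scalars stand for multiples of the identity. Put $L=\sqrt N$ and define
\begin{equation}\label{program}
\hK(z)=\operatorname{argmax}\big\{z^{-1}\tr(WK)+\log\det K:\ 0<K\le L,\ K_{11}=\dots=K_{NN}=1\big\}.
\end{equation}
The maximizer exists and is unique by strict concavity. When the bound $K\le L$ is inactive, $\hK=(D-W/z)^{-1}$, where the diagonal matrix $D$ makes this Green function have unit diagonal. Let
\[
\hn(z)=\#\{\text{eigenvalues of }\hK(z)\text{ that are at least }L/2\}.
\]
The first theorem says that $\hn(z)$ counts the \emph{population} eigenvalues above $z$.

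\begin{theorem}\label{thm:count}
Suppose that (A1) and (A2) hold and $\rho(z)\le1-\tau$. There are $c,C>0$, depending only on $\tau,p,\kappa_p$, such that for all $\ell\ge1$ and $t\ge1$:
\begin{itemize}
\item[(i)] if $\sigma_\ell\le z(1-t/\sqrt N)$, then $\Pb(\hn(z)\ge\ell)\le C(t^{-c}+N^{-c})$;
\item[(ii)] if $\sigma_\ell\ge z(1+t/\sqrt N)$, then $\Pb(\hn(z)<\ell)\le C(t^{-c}+N^{-c})$.
\end{itemize}
\end{theorem}

There is no restriction here on $M$ or $\sigma_1$. To state the converse, note that under (A3) the moment tensor $\E_Px^{\otimes j}$ has Frobenius norm $O((z^2N)^{j/4})$. For $\Lambda\ge1$, let $\mathcal N_\Lambda(P)$ be the set of laws $Q$ that satisfy (A1) for every $p$ with the constant $\Lambda\kappa_{\Lambda p}$, and for which
\begin{equation}\label{nbhd}
\|\E_Qx^{\otimes j}-\E_Px^{\otimes j}\|_F\le\Lambda N^{-1/2}(z^2N)^{j/4},\qquad j=1,2,3,4.
\end{equation}
We test $P$ against the alternative
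\[
\mathcal A_\Lambda=\{Q\in\mathcal N_\Lambda(P):\ \sigma_{r+1}(Q)\ge z\}.
\]

\begin{theorem}[Exact threshold]\label{thm:exact}
Let $P$ be any law satisfying (A2) and (A3).
\begin{itemize}
\item[(i)] If $\rho(z)\le1-\tau$, then for each fixed $\Lambda$ the test that rejects when $\hn(z(1-N^{-1/4}))>r$ has both error probabilities $O(N^{-c})$, uniformly over $\mathcal A_\Lambda$, for some $c>0$.
\item[(ii)] If $\rho(z)\ge1+\tau$, there are $\Lambda,c,N_0>0$, depending only on $\tau$ and $(\kappa_p)$, such that for $N\ge N_0$ every test $\varphi(X)\in[0,1]$ satisfies
\[
\E_P\varphi+\sup_{Q\in\mathcal A_\Lambda}\E_Q(1-\varphi)\ge c.
\]
\end{itemize}
\end{theorem}

The test in (i) does not use $P$, whereas the tests in (ii) may depend on $P$ in any way.

\begin{remark}
Write $\rho_{\rm G}(z)=N^{-1}\sum_{j>r}\sigma_j^2/(z-\sigma_j)^2$ and $\phi=M/N$. Formula \eqref{rho} gives the following special cases.
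\begin{itemize}
\item[I.] Let $x=\Sigma^{1/2}y$, where $y$ has independent standardized entries with bounded fourth moments. Then $\rho=\rho_{\rm G}+O(N^{-1})$. The condition $\rho_{\rm G}<1$ is the classical separation condition used in \cite{BY,JLXZZ}.
\item[II.] Let $x=\xi\Sigma^{1/2}g$, where $g$ is standard Gaussian and $\xi$ is an independent scalar with $\E\xi^2=1$. Then $\rho=\E\xi^4\,\rho_{\rm G}+O(N^{-1})$.
\item[III.] Let $P=\sum_s\pi_s\mathcal N(0,\Sigma_s)$ be a finite mixture with fixed weights. Up to $O(N^{-1})$, $\rho$ is the largest eigenvalue of the matrix with entries $N^{-1}\sqrt{\pi_s\pi_{s'}}\tr(R\Sigma_sR\Sigma_{s'})$.
\end{itemize}
The threshold is not determined by $\Sigma$ and the kurtosis. With $\Sigma=I$, case II with $\E\xi^4=2$ has threshold $1+\sqrt{2\phi}$. The equal mixture of $\mathcal N(0,2I_{M/2}\oplus0)$ and $\mathcal N(0,0\oplus2I_{M/2})$ has threshold $1+\sqrt\phi$. Both laws have maximal marginal kurtosis $6$.
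\end{remark}

\begin{remark}
Part (ii) concerns inference without a model. Its alternatives need not be elliptical when $P$ is, and a smaller family of alternatives may have a lower threshold. It excludes consistent tests, not tests with some nontrivial power. We do not treat the critical case $\rho\to1$, and we claim no converse when $M/N\to\infty$.
\end{remark}

\section{Green function laws}\label{sec:green}

\subsection{Notation and basic tools}

By restricting to the range of $\Sigma$, we assume $\Sigma>0$. Put $y=\Sigma^{-1/2}x$, $Y=(y_1,\dots,y_N)$ and $q=p/2>2$. The letters $y,y'$ denote independent copies that are independent of the sample, and $\|\cdot\|_{L^q(y)}$ integrates over $y$ only. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_{S_s}$ for Schatten norms and $\circ$ for the entrywise product. For $b\in\R^N$ let $[b]_s=(N^{-1}\sum_i|b_i|^s)^{1/s}$, so that $\max_i|b_i|\le N^{1/s}[b]_s$. The constants $c,C$ depend only on those in the assumptions, and $N$ is large.

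\begin{definition}
An event holds with high probability if its complement has probability at most $CN^{-c}$. For nonnegative variables defined on such an event, $\xi\lesssim\zeta$ means
\[
\Pb(\xi>t\zeta)\le C(t^{-c}+N^{-c})\quad\text{for all }t\ge1.
\]
For indexed families, it means that the supremum of $\xi/\zeta$ is $\lesssim1$.
\end{definition}

This relation is preserved by finite sums, products and fixed powers. If $\xi\lesssim\zeta+N^{-c}\xi$, then $\xi\lesssim\zeta$. If $\E|\zeta_i|^s\le C$ for all $i$, then $[\zeta]_s\lesssim1$.

For symmetric $S_1,S_2$, let $\cT[S_1,S_2]$ be the operator on $L^2(P)$ with kernel $(y^\top S_1y')(y^\top S_2y')/N$. It acts within the finite-dimensional space of quadratic forms. For $B\ge0$ put $\rho[B]=\|\cT[B,B]\|$. The map $S\mapsto y^\top B^{1/2}SB^{1/2}y$ composed with its adjoint is $N\cT[B,B]$. Hence $\rho(z)=\rho[\Sigma R(z)]$.

\begin{lemma}\label{lem:basic}
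Assume (A1). For deterministic $S\ge0$ and arbitrary deterministic $S_1$,
\begin{equation}\label{mink}
\|y^\top Sy\|_{L^q}\le C\tr S,\qquad \|y^\top S_1y'\|_{L^p}\le C\|S_1\|_F.
\end{equation}
For symmetric $S_1,S_2$ we have $\|\cT[S_1,S_2]\|\le C\|S_1\|_F\|S_2\|_F/N$, and $\cT[S_1,S_2]\ge0$ if $S_1,S_2\ge0$. Consequently $\rho[\cdot]$ is monotone, $\rho[sB]=s^2\rho[B]$, and
\begin{equation}\label{rhoprop}
\tr B^2\le N\rho[B],\qquad |\rho[B]-\rho[B']|\le C\|B-B'\|_F\|B+B'\|_F/N.
\end{equation}
\end{lemma}

\begin{proof}
The first bound in \eqref{mink} is Minkowski's inequality in an eigenbasis of $S$. For the second, condition on $y'$ and apply the first to $S_1^\top S_1$. The bound on $\cT$ follows by estimating the $L^2$ norm of its kernel, and positivity is the Schur product theorem. Finally, $\langle1,\cT[B,B]1\rangle=\tr B^2/N$ and $\cT[B,B]-\cT[B',B']=\cT[B-B',B+B']$.
\end{proof}

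We also use that $S_3$ is $2$-uniformly smooth \cite{BCL}. By \cite{Pis} and Doob's inequality, every matrix martingale with $\mathcal M_0=0$ therefore satisfies, with an absolute constant,
\begin{equation}\label{smooth}
\E\max_{j\le N}\|\mathcal M_j\|_{S_3}^2\le C\sum_{j\le N}\E\|\mathcal M_j-\mathcal M_{j-1}\|_{S_3}^2.
\end{equation}

\subsection{Main result}

Let $0<A<1$ be a deterministic matrix and $B_0=A(I-A)^{-1}$. The corrected Gram matrix is
\[
H(A)=\diag\big(1+y_i^\top B_0y_i/N\big)-Y^\top AY/N.
\]
Set $a=(q-2)/(20q+2)$, so that $q(1/2-10a)=1+a$. For a deterministic $\lambda\in[0,N^{-1/2+a}]$ put
\[
\nu=\lambda+N^{-1/2},\quad d_i=1-\lambda+y_i^\top B_0y_i/N,\quad D=\diag(d_i),\quad B=\big(A^{-1}-YD^{-1}Y^\top/N\big)^{-1}.
\]
By Schur complements, $H(A)>\lambda$ if and only if $B$ exists and is positive definite. In that case
\begin{equation}\label{wood}
B=A+\tfrac1NAY(H(A)-\lambda)^{-1}Y^\top A,\qquad (H(A)-\lambda)^{-1}=D^{-1}+\tfrac1ND^{-1}Y^\top BYD^{-1}.
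\end{equation}

\begin{theorem}\label{thm:green}
Suppose that (A1) holds, $\|B_0\|\le1/\tau$ and $\rho[B_0]\le1-\tau$.
\begin{itemize}
\item[(i)] With high probability, $H(A)>\lambda$ and $\tr B^2\le CN$.
\item[(ii)] For each deterministic unit vector $u$ and matrix $S$ with $\|S\|\le1$,
\[
|u^\top(B-B_0)u|+N^{-1}\|(Sy)^\top(B-B_0)Sy\|_{L^q(y)}\lesssim\nu.
\]
\item[(iii)] For $\lambda=0$, the variable $\mathcal L=\tr B_0-\sum_i\log d_i+\log\det B-\log\det B_0$ satisfies $\max(-\mathcal L,0)\lesssim1$.
\item[(iv)] The Green function $G=H(A)^{-1}$ satisfies
\[
[(G_{ii}-1)_i]_q\lesssim N^{-1/2},\qquad \Big(N^{-2}\sum_{i\ne j}|G_{ij}|^p\Big)^{1/p}\lesssim N^{-1/2}.
\]
In particular, with high probability $1/2\le G_{ii}\le2$ for all $i$.
\end{itemize}
\end{theorem}

\subsection{Proof of Theorem \ref{thm:green}}

We add the observations one at a time. The resulting matrices $B_j$ nearly form a martingale, and $\rho[B_j]$ obeys a discrete form of $m'\le m^2$ on the time interval $[0,1]$. This is where the threshold $1$ comes from.

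\medskip\noindent{\bf Step 1. The process.}
Given $B_{j-1}>0$, define
\[
\bar B=(B_{j-1}^{-1}+1/N)^{-1},\qquad w=\bar By_j,\qquad s_j=1-\lambda-y_j^\top(\bar B-B_0)y_j/N.
\]
Call step $j$ good if $|s_j-1|\le N^{-a}$ and $|w|^2\le N^{3/2-10a}$. Let $\chi=1/s_j$ at a good step and $\chi=0$ otherwise, and set
\[
B_j=\bar B+\chi\,ww^\top/N>0.
\]
At a good step, the Sherman--Morrison formula gives $B_j^{-1}=B_{j-1}^{-1}+1/N-y_jy_j^\top/(Nd_j)$. Since $B_0^{-1}+1=A^{-1}$, we have $B_N=B$ and $H(A)>\lambda$ if all steps are good. We will use the identity
\begin{equation}\label{bar}
B_{j-1}=\bar B+\bar BB_{j-1}/N=\bar B+\bar B^2/N+\bar B^2B_{j-1}/N^2,
\end{equation}
in which all matrices commute.

Put $\delta(S)=N^{-1}\|y^\top(S-B_0)y\|_{L^q(y)}$ and $\delta_j=\delta(B_j)$. Let $T$ be the first $j$ at which one of the inequalities
\begin{equation}\label{stop}
\rho[B_j]\le2/\tau,\qquad \tr B_j^3\le N^{3/2-9a},\qquad \delta_j\le N^{-1/2+2a}
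\end{equation}
fails. Write $\E_j$ for expectation over $y_j$ given the past. All one-step estimates below are on $\{j\le T\}$, where $\tr B_{j-1}^2\le CN$ and $\|B_{j-1}\|\le N^{1/2-3a}$.

By \eqref{mink} and \eqref{bar}, the conditional $L^q$ norms of $|w|^2$ and $s_j-1$ are at most $CN$ and $\delta_{j-1}+C\nu$. By Markov's inequality, the step is bad with probability at most $CN^{-q(1/2-10a)}=CN^{-1-a}$. Therefore $(\E_j(\chi-1)^2)^{1/2}\le C(\delta_{j-1}+\nu)$. By Cauchy--Schwarz, the matrix $\Upsilon=\E_j(\chi-1)y_jy_j^\top$ satisfies
\begin{equation}\label{ups}
\|\Upsilon\|\le C(\delta_{j-1}+\nu),\qquad \|\Upsilon\|\,\|B_{j-1}\|\le CN^{-a}.
\end{equation}

\medskip\noindent{\bf Step 2. The first inequality in \eqref{stop}.}
By bilinearity,
\begin{equation}\label{Tstep}
\cT[B_j,B_j]=\cT[\bar B,\bar B]+\frac{2\chi}N\cT[\bar B,ww^\top]+\frac{\chi^2}{N^2}\cT[ww^\top,ww^\top].
\end{equation}
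The second term has conditional mean $(2/N)\cT[\bar B,\bar B^2+\bar B\Upsilon\bar B]$. By \eqref{bar}, \eqref{ups} and Lemma \ref{lem:basic},
\[
\cT[\bar B,\bar B]+\tfrac2N\cT[\bar B,\bar B^2]\le\cT[B_{j-1},B_{j-1}],\qquad \|\cT[\bar B,\bar B\Upsilon\bar B]\|\le CN^{-a}.
\]
The third term has conditional mean $N^{-1}\cT[\bar B,\bar B]\,\chi^2\,\cT[\bar B,\bar B]$, where $\chi^2\le1+CN^{-a}$ acts by multiplication as a function of $y_j$. Thus
\[
\E_j\cT[B_j,B_j]\le\cT[B_{j-1},B_{j-1}]+\big(\rho[B_{j-1}]^2+CN^{-a}\big)/N.
\]

Next we bound the fluctuations. The operator $N\cT[\bar B,ww^\top]$ has the same nonzero eigenvalues as $\bar B^{1/2}\E_y[\langle y,w\rangle^2yy^\top]\bar B^{1/2}\le C|w|^2\bar B$. So the second term of \eqref{Tstep} has $S_3$ norm at most $C|w|^2N^{-3/2-3a}$. The third term has rank at most one and norm at most $C\chi^2|w|^4N^{-3}\le C|w|^2N^{-3/2-10a}$. By \eqref{smooth}, the maximal norm of the stopped martingale part has second moment at most $CN^{-6a}$. With high probability, then,
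\[
\rho[B_j]\le m_*+\frac1N\sum_{i<j}\rho[B_i]^2\quad\text{for all }j\le T\wedge N,\qquad m_*=1-\tau/2.
\]
The function $m(t)=m_*/(1-m_*t)$ is increasing and equals $m_*+\int_0^tm^2$. Induction gives $\rho[B_j]\le m(j/N)<2/\tau$ for $j\le T\wedge N$.

\medskip\noindent{\bf Step 3. The second inequality in \eqref{stop}.}
We have
\[
\tr B_j^3=\tr\bar B^3+3\chi\,w^\top\bar B^2w/N+3\chi^2(w^\top\bar Bw)|w|^2/N^2+\chi^3|w|^6/N^3.
\]
By \eqref{bar}, $\tr\bar B^3+3\tr\bar B^4/N\le\tr B_{j-1}^3$. Using \eqref{mink}, \eqref{ups} and the bound on $|w|$ at good steps, we get
\[
\E_j\tr B_j^3\le(1+C/N)\tr B_{j-1}^3+CN^{1/2-10a}.
\]
Since $\tr B_0^3\le CN$, it follows that $\E\tr B_{T\wedge N}^3\le CN^{3/2-10a}$. So the second inequality holds at time $T\wedge N$ with high probability.

\medskip\noindent{\bf Step 4. The third inequality in \eqref{stop}, and parts (i) and (ii).}
For a fixed vector $b$, \eqref{bar} and \eqref{ups} give
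\begin{equation}\label{incr}
\begin{split}
|\E_j\,b^\top(B_j-B_{j-1})b|&\le C(\delta_{j-1}+\nu)|B_{j-1}b|^2/N,\\
\big(\E_j|b^\top(B_j-\E_jB_j)b|^q\big)^{1/q}&\le C|B_{j-1}b|^2/N.
\end{split}
\end{equation}
Take $b=Sy/\sqrt N$, for which $\||B_{j-1}b|^2\|_{L^q(y)}\le C$. Burkholder's and Minkowski's inequalities, in $L^q$ of all the variables, yield
\[
\|b^\top(B_{j\wedge T}-B_0)b\|_{L^q}\le C\nu+\frac CN\sum_{i<j}\|\delta_{i\wedge T}\|_{L^q}.
\]
For $S=I$ the left side is $\|\delta_{j\wedge T}\|_{L^q}$, which is at most $C\nu$ by Gronwall's inequality. The same bound then holds for general $S$. In particular, the third inequality in \eqref{stop} holds at time $T\wedge N$ with high probability. Together with Steps 1--3, this shows that with high probability $T>N$ and all steps are good. Part (i) and the second bound in (ii) follow.

For a unit vector $u$, expand $|B_ju|^2$ and use $\bar B^2+2\bar B^3/N\le B_{j-1}^2$, \eqref{mink} and \eqref{ups}. This gives $\E_j|B_ju|^2\le(1+C/N)|B_{j-1}u|^2$. Hence $\max_{j\le T\wedge N}|B_ju|^2\le t$ with probability at least $1-C/t$. Stop the process also when $|B_ju|^2>t$. By \eqref{incr} with $b=u$, the stopped value of $|u^\top(B_j-B_0)u|$ has mean at most $Ct\nu$. Therefore $\Pb(|u^\top(B-B_0)u|>t^2\nu)\le C/t+CN^{-c}$, which completes (ii).

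\medskip\noindent{\bf Step 5. Part (iii).}
At a good step, $\det B_j/\det\bar B=d_j/s_j$. On the event of Step 4,
\[
\mathcal L=\sum_j\Big\{\frac{\tr B_0}N-\log s_j-\log\det\Big(I+\frac{B_{j-1}}N\Big)\Big\}\ge\sum_j\Big\{1-s_j-\frac{\tr(B_{j-1}-B_0)}N\Big\}.
\]
Each summand on the right has conditional mean $-\tr(B_{j-1}-\bar B)/N\ge-C/N$. The stopped martingale part has variance at most $CN\nu^2=C$. This proves (iii).

\medskip\noindent{\bf Step 6. Part (iv).}
Take $\lambda=0$, and let superscripts denote removed observations. On $\{H(A)>0\}$, Schur complements and \eqref{wood} give
\[
\frac1{G_{ii}}=1-\frac{y_i^\top(B^{(i)}-B_0)y_i}N,\qquad G_{ij}=G_{ii}G_{jj}^{(i)}\,\frac{y_i^\top B^{(ij)}y_j}N\quad(i\ne j).
\]
Moreover $0<B^{(ij)}\le B^{(i)}\le B$ and $0<G^{(i)}_{jj}\le G_{jj}$. Since $B-B^{(i)}$ has rank at most one, \eqref{mink} gives $\max_i\delta(B^{(i)})\le\delta(B)+C\|B\|/N\lesssim N^{-1/2}$. Also $\|B^{(ij)}\|_F\le\|B\|_F\lesssim\sqrt N$. Consider the ratios
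\[
\frac{y_i^\top(B^{(i)}-B_0)y_i}{N\delta(B^{(i)})+\sqrt N}\qquad\text{and}\qquad\frac{y_i^\top B^{(ij)}y_j}{\|B^{(ij)}\|_F},
\]
set to zero when the corresponding minor of $H(A)$ is not positive definite. By independence, they have bounded moments of orders $q$ and $p$ respectively. This gives first the diagonal and then the off-diagonal estimate. \qed

\section{Proof of Theorem \ref{thm:count}}\label{sec:count}

Rescale so that $z=1$. We use the unknown $\Sigma$ to build an approximate solution of \eqref{program}, and then compare it with the exact solution.

\subsection{An approximate solution}

Let $U$ have as columns the $u_j$ with $j\le r$ and $\sigma_j>1/2$. Let $\Theta=\diag(\sigma_j-1/2)$ over these indices, and $A=\Sigma-U\Theta U^\top$. If there is no such index, all terms involving $U$ are zero. We have $0<A\le1-\tau$ and $AU=U/2$. The matrix $B_0-\Sigma R(1)$ is nonnegative, with rank at most $r$ and norm at most $1$. By \eqref{rhoprop}, $\rho[B_0]\le1-\tau/2$. So Theorem \ref{thm:green} applies to $A$, and by monotonicity to $A/2$ and $A^2/2$. Put
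\begin{gather*}
H_0=H(A),\qquad G=H_0^{-1},\qquad F=Y^\top U/\sqrt N,\qquad V=GF,\qquad \Gamma=F^\top V,\\
H=H_0-F\Theta F^\top.
\end{gather*}
Then $H+W$ is diagonal.

\begin{lemma}\label{lem:first}
With high probability, $H_0>N^{-1/2+a}$ and $Y^\top A^2Y/N\le6(H_0+1)$. Moreover $\|F\|+\|V\|\lesssim1$ and $\|\Gamma-2\|\lesssim N^{-1/2}$.
\end{lemma}

\begin{proof}
The first claim is Theorem \ref{thm:green}(i). Let $D_1=\diag(y_i^\top A^2y_i/N)$. From $H(A^2/2)>0$ we get $Y^\top A^2Y/N\le2+2D_1$. The inequality $s/(1-s)-s/(1-s/2)\ge s^2/2$ on $[0,1)$ gives $H_0+1-2H(A/2)\ge D_1/2$. As $H(A/2)>0$, the second claim follows.

Next, $\E\|F\|_F^2\le r$. By \eqref{wood}, Theorem \ref{thm:green}(ii) and polarization,
\[
\|F^\top(H_0-\lambda)^{-1}F-2\|\lesssim\lambda+N^{-1/2}\quad\text{for }\lambda=0\text{ and }\lambda=N^{-1/2+a}.
\]
The case $\lambda=0$ is the bound on $\Gamma$. Subtracting the two cases and using $(H_0-\lambda)^{-1}-G\ge\lambda G^2$ gives $\|V\|\lesssim1$.
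\end{proof}

\begin{lemma}\label{lem:had}
Let $\cS=G\circ G$ and $\beta_i=(\sum_{j\ne i}G_{ij}^4)^{1/2}$. Then
\[
[\beta]_q\lesssim N^{-1/2},\qquad [(|Ge_i|)_i]_p\lesssim1,\qquad \|\cS\|+\|\cS^{-1}\|\lesssim1.
\]
\end{lemma}

\begin{proof}
The first two bounds follow from Theorem \ref{thm:green}(iv) and H\"older's inequality. Also $\|\cS\|\le4+|\beta|\lesssim1$.

Let $\theta$ be the least eigenvalue of $\cS$, with unit eigenvector $b$. We may suppose $\theta\le1/8$. Since $G_{ii}^2\ge1/4$, the eigenvalue equation gives $|b_i|\le8\beta_i$. Put $h_i=|H_0e_i|$. From \eqref{mink} and $A^2\le B_0-A\le B_0^2$ we get $\E h_i^2\le C$. By H\"older's inequality,
\[
\sum_{h_i>t}b_i^2\le64N[\beta]_q^2\big([h]_2/t\big)^{2-4/q}.
\]
Hence there is a random $t\lesssim1$ with $\sum_{h_i\le t}b_i^2\ge1/2$. Let $D_2=\diag(b_i\mathbf 1(h_i\le t))$. By Cauchy--Schwarz,
\[
\tfrac12\le\tr(D_2\diag b)\le\|G^{1/2}(\diag b)G^{1/2}\|_F\,\|H_0^{1/2}D_2H_0^{1/2}\|_F\le\sqrt\theta\,\|H_0D_2\|_F\le t\sqrt\theta.\qedhere
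\]
\end{proof}

\begin{lemma}[Delocalization]\label{lem:deloc}
Let $\omega_i$ be the supremum of $|b_i|$ over unit vectors of the form $b=(H_0+\eta)^{-1}F\alpha$, with $\eta\ge-2/L$ and $\alpha$ arbitrary. Then $[\omega]_p\lesssim N^{-1/2}$.
\end{lemma}

\begin{proof}
Fix a column $f=Y^\top u/\sqrt N$ of $F$. The Schur complement formula gives
\begin{equation}\label{loo}
((H_0+\eta)^{-1}f)_i=((H_0+\eta)^{-1})_{ii}\frac{\langle y_i,u+a_i(\eta)\rangle}{\sqrt N},\qquad a_i(\eta)=\frac{AY^{(i)}}{\sqrt N}(H_0^{(i)}+\eta)^{-1}f^{(i)}.
\end{equation}
With high probability, the first factor is at most $C/(1+|\eta|)$ for all $i$ and $\eta$. Indeed, for $\eta\ge0$ Jensen's inequality bounds it by $G_{ii}/(1+\eta G_{ii})$, and for $\eta<0$ we have $H_0+\eta\ge H_0/2$.

Let $\mathcal E_i$ be the event that $H_0^{(i)}\ge4/L$ and $Y^{(i)\top}A^2Y^{(i)}/N\le6(H_0^{(i)}+1)$. It is independent of $y_i$. By Lemma \ref{lem:first}, $\bigcap_i\mathcal E_i$ has high probability. On $\mathcal E_i$ the function
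\[
\varphi_i(\eta)=f^{(i)\top}(H_0^{(i)}+1)(H_0^{(i)}+\eta)^{-2}f^{(i)}
\]
decreases to zero, and $\varphi_i(-2/L)\le4\varphi_i(0)$. Since $(s-s')^2\le|s^2-s'^2|$ for $s,s'\ge0$, we also have
\[
|a_i(\eta)-a_i(\eta')|^2\le6|\varphi_i(\eta)-\varphi_i(\eta')|.
\]
Parametrize the curve $a_i$ by $\varphi_i$, and cut the parameter interval into $2^n$ equal parts. By (A1), the largest increment of $\langle y_i,a_i\rangle$ across one part has conditional $L^p$ norm at most $C2^{n/p-n/2}\varphi_i(0)^{1/2}$. Summing over $n$, we see that
\[
\zeta_i=\mathbf 1(\mathcal E_i)\,(1+\varphi_i(0))^{-1/2}\sup_\eta|\langle y_i,u+a_i(\eta)\rangle|
\]
satisfies $\E\zeta_i^p\le C$.

To bound $\varphi_i(0)$, use $G^{(i)}=G-Ge_ie_i^\top G/G_{ii}$ and \eqref{loo} with $\eta=0$:
\[
\varphi_i(0)\le f^\top Gf+2|Gf|^2+2N^{-1}|Ge_i|^2\zeta_i^2(1+\varphi_i(0)).
\]
Here $\max_iN^{-1}|Ge_i|^2\zeta_i^2\lesssim N^{4/p-1}$ and $p>4$. So $\max_i\varphi_i(0)\lesssim1$. It follows that, uniformly in $i$ and $\eta$,
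\[
|((H_0+\eta)^{-1}f)_i|\lesssim\frac{\zeta_i}{\sqrt N(1+|\eta|)}.
\]
Finally, for $b$ as in the statement, $\Gamma\alpha=V^\top(H_0+\eta)b=F^\top b+\eta V^\top b$. Thus $|\alpha|\lesssim1+|\eta|$. Summing over the columns of $F$ proves the lemma.
\end{proof}

Let $E$ be the spectral projection of $H$ on $(-\infty,2/L]$, and $E^\perp=I-E$. Since $H_0>2/L$, the rank of $E$ is at most $r$. An eigenvector with $Hb=-\eta b$ solves $(H_0+\eta)b=F\Theta F^\top b$, so $|Ee_i|\le\sqrt r\,\omega_i$. To remove all dependence on the size of $\Theta$, introduce
\[
\Pi=V\Gamma^{-1}F^\top,\qquad G_1=(I-\Pi)G=G-V\Gamma^{-1}V^\top.
\]
Then $0\le G_1\le G$, $\Pi^2=\Pi$ and $G_1F=0$. Consequently
\begin{equation}\label{G1}
\begin{gathered}
G_1H=I-\Pi,\qquad G_1HG_1=G_1,\\
\|\Pi\|\lesssim1,\qquad |\Pi^\top e_i|\lesssim\omega_i,\qquad (G-G_1)_{ii}\lesssim\omega_i^2.
\end{gathered}
\end{equation}
Our approximate solution is $K=g(H)$, where $g(s)=1/\max(s,1/L)$.

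\begin{lemma}\label{lem:res}
The residuals $\varepsilon_i=K_{ii}-1$ satisfy $[\varepsilon]_q\lesssim N^{-1/2}$.
\end{lemma}

\begin{proof}
Let $K_1=KE^\perp$, so that $HK_1=E^\perp$. By \eqref{G1}, $K_1=G_1E^\perp+\Pi K_1$. Substituting the transpose of this identity in its last term gives
\[
K=G_1-G_1E+\Pi E^\perp G_1+\Pi K_1\Pi^\top+KE.
\]
Since $\|K\|\le L$ and $|G_1e_i|\lesssim|Ge_i|$, we get $|K_{ii}-G_{ii}|\lesssim L\omega_i^2+\omega_i|Ge_i|$. Now apply H\"older's inequality, Lemmas \ref{lem:had} and \ref{lem:deloc}, and Theorem \ref{thm:green}(iv).
\end{proof}

\subsection{Stability of the program}

The identity matrix is strictly feasible in \eqref{program}. The optimality conditions therefore provide $\hZ\ge0$ such that $\hK\hZ=L\hZ$ and $\hK^{-1}-\hZ+W$ is diagonal. With $\hH=\hK^{-1}-\hZ$, we have $\hK=g(\hH)$. So $\hn(1)$ is the number of eigenvalues of $\hH$ in $(-\infty,2/L]$. Similarly $H=K^{-1}-Z$ with $Z=(1/L-H)_+$. The matrix $\Delta=\hH-H$ is diagonal, and we also regard it as a vector. Define
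\[
J=\tr(K-\hK)(\hH-H)=\langle\varepsilon,\Delta\rangle.
\]

\begin{lemma}\label{lem:stab}
We have $0\le J\lesssim1$.
\end{lemma}

\begin{proof}
Let $t_k>-1$ be the eigenvalues of $\mathcal X=K^{1/2}(\hK^{-1}-K^{-1})K^{1/2}$. Using $KZ=LZ$ and $\hK\hZ=L\hZ$,
\[
J=\sum_k\frac{t_k^2}{1+t_k}+\tr(L-\hK)Z+\tr(L-K)\hZ.
\]
All three terms are nonnegative. Split the spectrum of $\mathcal X$ at $1$, and use $L-K\ge LE^\perp/2$. This gives
\begin{equation}\label{split}
\mathcal X=\mathcal X_1+\mathcal X_2,\qquad \|\mathcal X_1\|_F^2\le2J,\qquad \|\mathcal X_2\|_{S_1}\le2J,\qquad \tr E^\perp\hZ\le2J/L.
\end{equation}

We transfer these bounds to $\Delta=K^{-1/2}\mathcal XK^{-1/2}+Z-\hZ$. By \eqref{G1},
\[
\tr G_1Z\le r\|G\|/L+r\|I-\Pi\|\lesssim1.
\]
Also $G_1^{1/2}HG_1^{1/2}$ is an orthogonal projection, so $\|G_1^{1/2}K^{-1/2}\|^2\le1+\tr G_1Z\lesssim1$. To handle $\hZ$, note that
\[
\hZ\le2E\hZ E+2E^\perp\hZ E^\perp,\qquad E\hZ E=Z+EK^{-1/2}\mathcal XK^{-1/2}E-E\Delta E.
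\]
Here $\|EK^{-1/2}\|^2\le2/L$, $\|\mathcal X\|\le1+2J$, and $\|E\Delta E\|\le r\sum_i|\Delta_i|\omega_i^2\lesssim|\Delta|/L$. As $\|G_1\|\le N^{-a}L$, we obtain $\tr G_1\hZ\lesssim1+J+N^{-a}|\Delta|$. Hence
\begin{equation}\label{split2}
G_1^{1/2}\Delta G_1^{1/2}=\mathcal Y_1+\mathcal Y_2,\qquad \|\mathcal Y_1\|_F\lesssim\sqrt J,\qquad \|\mathcal Y_2\|_{S_1}\lesssim1+J+N^{-a}|\Delta|.
\end{equation}

Let $\cS_1=G_1\circ G_1$. By the Schur product theorem and $\max_i\omega_i^2\lesssim N^{-1/2}$,
\[
0\le\cS-\cS_1=(G-G_1)\circ(G+G_1)\le2\|G\|\max_i(G-G_1)_{ii}\lesssim N^{-a}.
\]
So $\|\cS_1^{-1}\|\lesssim1$ by Lemma \ref{lem:had}. The squared Frobenius norm of the matrix in \eqref{split2} is $\langle\Delta,\cS_1\Delta\rangle$. Therefore $|\Delta|\lesssim1+J$.

Now let $f=\cS^{-1}\varepsilon$. Then $|f|\lesssim1$ and $|f_i|\le4(|\varepsilon_i|+\beta_i|f|)$, so $[f]_q\lesssim N^{-1/2}$. The matrix $\mathcal F=G_1^{1/2}(\diag f)G_1^{1/2}$ has $\|\mathcal F\|_F\le\|\cS\|^{1/2}|f|\lesssim1$. Its operator norm is much smaller. The coordinates with $|f_i|\le N^{-1/2+a/2}$ contribute at most $N^{-a/2}$ to it. The remaining coordinates have squared Euclidean norm $\lesssim N^{-a(q-2)/2}$, and we bound their contribution in Frobenius norm. Thus $\|\mathcal F\|\lesssim N^{-c}$, and
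\[
J=\tr\mathcal F(\mathcal Y_1+\mathcal Y_2)+\langle f,(\cS-\cS_1)\Delta\rangle\lesssim\sqrt J+N^{-c}(1+J).
\]
This gives $J\lesssim1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:count}]
We may assume $t\le N^a/2$. Put $\Xi=1+L\|\Gamma-2\|+\|V\|^2\lesssim1$ and $\theta=t/(\Xi L)$. Outside an event of probability $C(t^{-c}+N^{-c})$, we have $\theta L>8(1+J)$ and $H_0\ge2\theta$. We show that the count is then correct.

In case (i), the bound $(H_0-\theta)^{-1}\le G+2\theta G^2$ gives $F^\top(H_0-\theta)^{-1}F\le2+3t/L$. Since $(1/2-t/L)(2+3t/L)<1$, we get $H_0-\theta>(1/2-t/L)FF^\top$. At most $\ell-1$ entries of $\Theta$ exceed $1/2-t/L$. So $H$ has at least $N-\ell+1$ eigenvalues above $\theta$.

In case (ii), $U$ has at least $\ell$ columns. Let $\alpha$ be a unit vector supported on the first $\ell$ coordinates, $b=V\alpha$, and $\gamma=\alpha^\top\Gamma\alpha\ge2-t/L$. Then
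\[
b^\top Hb=\gamma-\alpha^\top\Gamma\Theta\Gamma\alpha\le\gamma-(1/2+t/L)\gamma^2\le-t/L\le-\theta|b|^2.
\]
So $H$ has at least $\ell$ eigenvalues in $(-\infty,-\theta]$.

In terms of eigenpairs $(\mu_k,b_k)$ of $H$ and $(\hat\mu_l,\hat b_l)$ of $\hH$,
\[
J=\sum_{k,l}\langle b_k,\hat b_l\rangle^2\big(g(\mu_k)-g(\hat\mu_l)\big)(\hat\mu_l-\mu_k),
\]
and every term is nonnegative. A wrong count in case (i) forces the spectral subspaces $\{H>\theta\}$ and $\{\hH\le2/L\}$ to share a nonzero vector. In case (ii) the same holds for $\{H\le-\theta\}$ and $\{\hH>2/L\}$. In either case the weights $\langle b_k,\hat b_l\rangle^2$ of these pairs sum to at least one, and each is multiplied by at least $\theta L/8$. This contradicts $J<\theta L/8$.
\end{proof}

\section{Proof of Theorem \ref{thm:exact}}\label{sec:exact}

Again we take $z=1$.

\subsection{Case $\rho\le1-\tau$}

Here constants may depend on $\Lambda$. Let $Q\in\mathcal N_\Lambda(P)$, so that $\|\Sigma_Q-\Sigma_P\|_F\le\Lambda$. By the Hoffman--Wielandt inequality, $\sigma_{r'+1}(Q)\le1-\tau/2$ for $r'=r+\lceil4\Lambda^2/\tau^2\rceil$. Define $R_Q$ with this $r'$.

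The function $f(s)=1/(1-\min(s,1-\tau/2))$ is Lipschitz. The matrices $R_P$ and $R_Q$ differ from $f(\Sigma_P)$ and $f(\Sigma_Q)$ by matrices of bounded rank and norm. Hence $\|R_Q-R_P\|_F\le C$. Replacing $\E_P$ by $\E_Q$ in \eqref{rho} changes its value by $O(N^{-1/2})$, by \eqref{nbhd} with $j=4$. Replacing next $R_P$ by $R_Q$ changes it by $O(N^{-1/2})$, by \eqref{rhoprop}. Lowering the level to $1-N^{-1/4}$ multiplies it by $1+o(1)$.

So Theorem \ref{thm:count} applies at this level to both $P$ and $Q$, with a smaller $\tau$. Taking $\ell=r+1$ and $t=N^{1/4}$ proves part (i).

\subsection{Case $\rho\ge1+\tau$}

We tilt $P$ by the exponential of a random quadratic form. The resulting mixture has an explicit likelihood, which Theorem \ref{thm:green} controls. Put $k=r+1$.

\medskip\noindent{\bf Step 1. The alternatives.}
Let $A_*\le\Sigma$ be the matrix called $A$ in Section \ref{sec:count}, and $B_*=A_*(I-A_*)^{-1}$. Then $\|B_*\|\le1/\tau$ and $1+\tau\le\rho[B_*]\le C$. Write $y^\circ=\Sigma^{-1/2}x$. For a large constant $C_0$, set
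\[
\chi=\mathbf 1(|y^\circ|^2\le C_0N),\qquad \Sigma_1=\E\chi\,y^\circ y^{\circ\top},\qquad y=\chi\,\Sigma_1^{-1/2}y^\circ,\qquad \widetilde B=\Sigma_1^{1/2}B_*\Sigma_1^{1/2}.
\]
Since $\Pb(\chi=0)\le1/(\tau C_0)$, we have $1/2\le\Sigma_1\le1$. So $y$ is isotropic, has bounded marginal moments of all orders, and satisfies $|y|^2\le2C_0N$.

\emph{From now on, $y$, $\cT$ and $\rho[\cdot]$ refer to this truncated vector.} The kernel of $\cT[\widetilde B,\widetilde B]$ is the original kernel for $B_*$ multiplied by $\chi\chi'$. The original kernel is bounded in $L^4$ by \eqref{mink}, so truncation changes the operator norm by at most $C\,\Pb(\chi=0)^{1/4}$. We fix $C_0$ so that $\rho[\widetilde B]\ge1+\tau/2$, and define
\[
\rho_0=\rho[\widetilde B]^{-1/3}\in[c,1-c],\qquad B_0=\rho_0^2\widetilde B.
\]
Then $\rho[B_0]=\rho_0$. Thus Theorem \ref{thm:green} applies to $B_0$, with $\lambda=0$ and any fixed $q$. The function $d=d(y)=1+y^\top B_0y/N$ lies in $[1,d_*]$ for a constant $d_*$.

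For $v\in\R^{M\times k}$ and a large constant $n_0$, define
\begin{gather*}
w_v(y)=d^{-k/2}\exp\Big(\frac{|v^\top y|^2}{2Nd}\Big),\qquad \bar w_v=\min(w_v,N^{n_0}),\qquad \mathcal Z_v=\E_y\bar w_v,\\
\mathrm dQ_v=\frac{\bar w_v}{\mathcal Z_v}\,\mathrm dP,\qquad \psi_v=\frac{\|v\|_F^2-k\tr B_0}{2N}.
\end{gather*}
Let $\gamma_S$ be the law under which the columns of $v$ are independent $\mathcal N(0,S)$. Recall that $B^{-1}=B_0^{-1}+I-YD^{-1}Y^\top/N$. Comparing Gaussian densities gives, on $\{B>0\}$,
\begin{equation}\label{bayes}
\prod_{i=1}^N\big(w_v(y_i)e^{-\psi_v}\big)\,\gamma_{B_0}(\mathrm dv)=e^{k\mathcal L/2}\,\gamma_B(\mathrm dv).
\end{equation}
Consider the deterministic set
\[
\mathcal G=\{v:\ Q_v\in\mathcal A_\Lambda,\ \log\mathcal Z_v\le\psi_v+\Lambda/N\}.
\]
Steps 2--4 show that $\gamma_B(\mathcal G)\ge3/4$ on an event $\Omega$ of probability at least $3/4$, if $\Lambda$ is large.

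\medskip\noindent{\bf Step 2. Two-point estimates.}
Let $f$ be a unit eigenfunction of $\cT[B_0,B_0]$ with eigenvalue $\rho_0$, and let $\Psi=\E f(y)yy^\top$. Then $\|\Psi\|\le C$ by Cauchy--Schwarz, and
\begin{equation}\label{perron}
y^\top B_0\Psi B_0y/N=\rho_0f(y),\qquad \tr(\Psi B_0)^2/N=\rho_0.
\end{equation}
In particular $f$ is bounded.

Condition on the sample, draw $v\sim\gamma_B$, and write $\E_v$ for expectation over $v$. Let $v_1$ be the first column of $v$, and put
\[
g=v^\top y/\sqrt N\in\R^k,\qquad h=\langle B_0\Psi v_1,y\rangle/\sqrt N.
\]
Primes denote the same quantities at $y'$. For fixed $y,y'$, the vector $(g_1,h,g_1',h')$ is Gaussian. Define its \emph{reference covariance} by replacing $B$ with $B_0$ and setting the covariances between primed and unprimed variables to zero. The reference covariance is bounded. Let $m=m(y,y')$ be the largest entrywise distance between the two covariance matrices.

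By Theorem \ref{thm:green}, polarization and \eqref{mink}, for each fixed $q$ there is an event $\Omega$ of probability at least $3/4$ on which $B>0$ and
\begin{equation}\label{Omega}
\begin{gathered}
\tr B^2\le CN,\qquad \mathcal L\ge-C,\qquad \max_iG_{ii}\le2,\\
\|m\|_{L^q(y,y')}+N^{-1}|\tr\Psi B_0\Psi(B-B_0)|\le CN^{-1/2}.
\end{gathered}
\end{equation}
We work on $\Omega$. Define
\[
\xi_1=w_v-1,\qquad \xi_2=w_v-1-\tfrac12\big(|g|^2-k(d-1)\big),\qquad \xi_3=(w_v-1)h^2-\rho_0^2f^2,
\]
and let $\bar\xi_1,\bar\xi_2,\bar\xi_3$ be the same expressions with $\bar w_v$ in place of $w_v$. We claim that
\begin{equation}\label{two}
\|\E_v\bar\xi_1\bar\xi_1'\|_{L^2}\le CN^{-1},\qquad \|\E_v\bar\xi_2\bar\xi_2'\|_{L^2}\le CN^{-2},\qquad \|\E_v\bar\xi_3\bar\xi_3'\|_{L^2}\le CN^{-1/2},
\end{equation}
where the norms are over $(y,y')$.

First suppose $m\le1/4$. Put $\epsilon=y^\top(B-B_0)y/N$ and $\varsigma=y^\top By'/N$, so that $|\epsilon|,|\epsilon'|,|\varsigma|\le m$. For $t\in[0,1]$ let
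\[
w^{(t)}=(1+t(d-1))^{-k/2}\exp\Big(\frac{t|g|^2}{2(1+t(d-1))}\Big).
\]
A two-dimensional Gaussian integral gives
\[
\Phi(t,t'):=\E_v\,w^{(t)}(y)\,w^{(t')}(y')=\big\{(1-t\epsilon)(1-t'\epsilon')-tt'\varsigma^2\big\}^{-k/2}.
\]
Every derivative of $\Phi$ of order $j\le4$ is $O(m^j)$ on $[0,1]^2$. Now $\xi_1$ and $\xi_2$ are the remainders at $t=1$ of the Taylor expansions of $w^{(t)}$ at $t=0$, of orders zero and one. Hence
\begin{align*}
\E_v\xi_1\xi_1'&=\int_0^1\!\!\int_0^1\partial_t\partial_{t'}\Phi\,\mathrm dt\,\mathrm dt'=O(m^2),\\
\E_v\xi_2\xi_2'&=\int_0^1\!\!\int_0^1(1-t)(1-t')\,\partial_t^2\partial_{t'}^2\Phi\,\mathrm dt\,\mathrm dt'=O(m^4).
\end{align*}

For $\xi_3$, observe that weighting by $w_vw_v'/\Phi(1,1)$ leaves $(h,h')$ centered Gaussian. It adds to their covariance the matrix
\[
\mathcal C\begin{pmatrix}1-\epsilon&-\varsigma\\-\varsigma&1-\epsilon'\end{pmatrix}^{-1}\mathcal C^\top,\qquad \mathcal C=\operatorname{Cov}\big((h,h'),(g_1,g_1')\big).
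\]
The inverted matrix is at least $1/2$, and analogous formulas hold for a single weight. So $\E_v\xi_3\xi_3'$ is a Lipschitz function of the covariance matrix in the range $m\le1/4$. At the reference covariance it factorizes. There $w_v$ has mean one, and weighting by it raises the variance of $h$ by $\operatorname{Cov}(h,g_1)^2=\rho_0^2f^2$, by \eqref{perron}. Thus both factors vanish, and $\E_v\xi_3\xi_3'=O(m)$.

It remains to account for the cap $N^{n_0}$. Put $b=1/(4d_*)$. For $m\le1/4$ we have $\diag(d,d')/(1+b)-\operatorname{Cov}((g_1,g_1'))\ge1/4$, so $\E_v(w_vw_v')^{1+b}\le C$. Also $w_v\ge d_*^{-k/2}$. By H\"older's inequality, the cap changes each of the three expectations by $O(N^{-n_0b/2})$.

The pairs with $m>1/4$ have probability $O(N^{-q/2})$. For these pairs $|\E_v\bar\xi_j\bar\xi_j'|\le CN^{2n_0+1}$, because all variances are $O(\|B\|)=O(\sqrt N)$. Choosing first $n_0\ge8/b$ and then $q=8n_0+40$ proves \eqref{two}. The same splitting gives
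\begin{equation}\label{Lb}
\E_v\E_y\bar w_v^{1+b}\le C.
\end{equation}

\medskip\noindent{\bf Step 3. The alternatives are close to $P$.}
By \eqref{mink}, $\|\langle x,x'\rangle\|_{L^8}\le C\sqrt N$. For $0\le j\le4$, this and \eqref{two} give
\[
\|\E_Px^{\otimes j}\|_F^2\le CN^{j/2},\qquad \E_v\|\E_P\bar\xi_1x^{\otimes j}\|_F^2=\E_{x,x'}\big[\langle x,x'\rangle^j\,\E_v\bar\xi_1\bar\xi_1'\big]\le CN^{j/2-1}.
\]
The case $j=0$ says that $\E_v(\mathcal Z_v-1)^2\le C/N$. Since $y$ is isotropic, $\E_y\bar\xi_2=\mathcal Z_v-1-\psi_v$. Therefore
\[
\log\mathcal Z_v-\psi_v\le\E_y\bar\xi_2,\qquad \E_v(\E_y\bar\xi_2)^2\le CN^{-2}.
\]
Finally, $\bar w_v\ge d_*^{-k/2}$, and H\"older's inequality gives
\[
\E_P\bar w_v|\langle x,u\rangle|^p\le\|\bar w_v\|_{L^{1+b}(P)}\|\langle x,u\rangle\|_{L^{p(1+1/b)}(P)}^p.
\]
Apply Markov's inequality to these bounds and to \eqref{Lb}. For a large constant $\Lambda$, we have $Q_v\in\mathcal N_\Lambda(P)$ and $\log\mathcal Z_v\le\psi_v+\Lambda/N$ with $\gamma_B$-probability at least $7/8$.

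\medskip\noindent{\bf Step 4. The alternatives have $k$ spikes.}
For $\alpha\in\R^k$ put $u_\alpha=B_0\Psi v\alpha$. With $\gamma_B$-probability $1-o(1)$, simultaneously for all unit $\alpha$,
\begin{equation}\label{plant}
N^{-1}\E_y(\bar w_v-1)\langle u_\alpha,y\rangle^2=\rho_0^2+o(1),\qquad N^{-1}u_\alpha^\top\widetilde B^{-1}u_\alpha=\rho_0^3+o(1).
\end{equation}
Indeed, for $\alpha=e_1$ the first relation follows from the bound on $\bar\xi_3$ in \eqref{two}. The second quantity equals $\rho_0^2v_1^\top\Psi B_0\Psi v_1/N$. By \eqref{perron} and \eqref{Omega}, it has mean $\rho_0^3+o(1)$ and variance $O(1/N)$. Both $\gamma_B$ and $w_v$ are invariant under rotations of $\R^k$, so the relations hold for every fixed unit $\alpha$. They are quadratic in $\alpha$, so polarization makes them simultaneous.

Let $\vartheta=\Sigma_1^{-1/2}u_\alpha$. As $\alpha$ varies, these vectors fill a $k$-dimensional space, by the second relation in \eqref{plant}. We have $\bar w_v=1$ where $\chi=0$, and $\rho_0\le1-c$. So \eqref{plant} gives
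\[
\E_P\bar w_v\langle\vartheta,y^\circ\rangle^2\ge|\vartheta|^2+(1+c)\,\vartheta^\top B_*^{-1}\vartheta\ge(1+c\tau)\,\vartheta^\top A_*^{-1}\vartheta\ge(1+c\tau)\,\vartheta^\top\Sigma^{-1}\vartheta.
\]
Here we used $B_*^{-1}=A_*^{-1}-1\ge\tau A_*^{-1}$. Since $\langle\vartheta,y^\circ\rangle=\langle\Sigma^{-1/2}\vartheta,x\rangle$ and $\mathcal Z_v=1+o(1)$, the min--max principle gives $\sigma_k(Q_v)\ge1$. With Step 3, this proves $\gamma_B(\mathcal G)\ge3/4$ on $\Omega$.

\medskip\noindent{\bf Step 5. Change of measure.}
By \eqref{wood}, $y_i^\top By_i/N=d_i^2G_{ii}-d_i\le2d_*^2$ on $\Omega$. Take $n_0$ large in terms of $d_*$ and $k$. A Gaussian tail bound then shows that $\bar w_v(y_i)=w_v(y_i)$ for all $i$ with $\gamma_B$-probability at least $3/4$. By \eqref{bayes} and \eqref{Omega}, on $\Omega$,
\[
\int_{\mathcal G}\prod_{i=1}^N\frac{\bar w_v(y_i)}{\mathcal Z_v}\,\gamma_{B_0}(\mathrm dv)\ge\tfrac12e^{-\Lambda+k\mathcal L/2}\ge c.
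\]
Multiplying by $1-\varphi$ and taking expectations under $P$, we conclude that
\[
\sup_{Q\in\mathcal A_\Lambda}\E_Q(1-\varphi)\ge c\,\E_P[(1-\varphi)\mathbf 1(\Omega)]\ge c\,(3/4-\E_P\varphi).
\]
This proves part (ii). \qed

\section{Application to spiked covariance model}\label{sec:app}

\subsection{Estimation of spiked eigenvalues}

We estimate $\sigma_\ell$ by the level at which $\hn$ reaches $\ell$. Put $h=1/\log N$.

Start from the first point of $h\mathbb Z$ above $\log(4\tr W)$. Move down this grid until $\hn(e^s)\ge\ell$. Then bisect $[s,s+h]$: keep the upper half if $\hn(e^{s'})\ge\ell$ at the midpoint $s'$, and the lower half otherwise. Stop when the length is at most $N^{-1/2}$, and let $\log\hat\sigma_\ell$ be the lower endpoint. If $W=0$, or if the descent lasts more than $\log^3N$ steps, set $\hat\sigma_\ell=0$.

The procedure uses only the data and the index $\ell$.

\begin{theorem}\label{thm:est}
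Let $\ell\le r$, and suppose that (A2) holds at $z=\sigma_\ell$.
\begin{itemize}
\item[(i)] If (A1) holds, $\tr\Sigma\le N^{1/\tau}\sigma_\ell$ and $\rho(\sigma_\ell)\le1-\tau$, then
\[
\Pb\big(|\hat\sigma_\ell/\sigma_\ell-1|>tN^{-1/2}\big)\le C(t^{-c}+N^{-c})\quad\text{for all }t\ge1.
\]
\item[(ii)] If (A3) holds at $z=\sigma_\ell$ and $\rho(\sigma_\ell)\ge1+\tau$, there are $\Lambda,c>0$ such that, for large $N$, every estimator $\tilde\sigma$ satisfies
\[
P\big(|\tilde\sigma/\sigma_\ell(P)-1|>c\big)\ge c\quad\text{or}\quad Q\big(|\tilde\sigma/\sigma_\ell(Q)-1|>c\big)\ge c
\]
for some $Q\in\mathcal N_\Lambda(P)$ with $\sigma_\ell(Q)\ge(1+c)\sigma_\ell(P)$.
\end{itemize}
\end{theorem}

The rate in (i) cannot be improved over this class. For Gaussian data, multiplying a simple spike by $1+N^{-1/2}$ changes the law of the sample by a bounded Kullback--Leibler divergence.

\subsection{Proof of Theorem \ref{thm:est}}

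(i) We may assume $t\le N^{1/4}$. Put $s_0=\log\sigma_\ell$, $\delta=t/L$ and $\mathcal I=[s_0-\delta,s_0+\delta]$. By Chebyshev's and Markov's inequalities, $\sigma_1/2\le\tr W\le N\tr\Sigma$ with high probability. The descent then starts in $[s_0,s_0+C\log N]$.

Call a query at $s\notin\mathcal I$ wrong if $\mathbf 1(\hn(e^s)\ge\ell)\ne\mathbf 1(s<s_0)$. As long as no query is wrong, the current interval meets $\mathcal I$. If no query is ever wrong, then $|\log\hat\sigma_\ell-s_0|\le(t+1)/L$.

The first wrong query belongs to a deterministic set of $O(\log^2N)$ points. This set consists of the points of $h\mathbb Z\setminus\mathcal I$ in $[s_0-\delta-h,s_0+C\log N]$ and, for each bisection level $n$, at most two odd multiples of $2^{-n}h$ adjacent to $\mathcal I$. At all these points $R(e^s)\le(1+o(1))R(\sigma_\ell)$, so Theorem \ref{thm:count} applies with $\tau/2$. A query at $s$ is therefore wrong with probability at most $C\{(L|s-s_0|)^{-c}+N^{-c}\}$.

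All but two of the points of $h\mathbb Z$ are at distance at least $h$ from $s_0$. So these points together contribute at most $C(t^{-c}+N^{-c})$. Now consider the bisection points within $2^j\delta$ of $s_0$. At most one of them has $2^{-n}h>2^{j+1}\delta$, and the others come from $O(j+\log2t)$ levels. Their total contribution is at most
\[
C\sum_{j\ge1}(j+\log2t)(2^jt)^{-c}+CN^{-c}\log N.
\]
Decreasing $c$ proves (i).

(ii) Let $z=(1+c_1)\sigma_\ell$. By (A2), $R(z)\ge R(\sigma_\ell)/(1+c_1/\tau)$. So $\rho(z)\ge1+\tau/2$ for a small constant $c_1$. Replacing $r$ by $\ell-1$ only increases $\rho(z)$. Apply Theorem \ref{thm:exact}(ii) at this level, with $r=\ell-1$ and a smaller $\tau$, to the test $\varphi=\mathbf 1(\tilde\sigma>(1+c_1/2)\sigma_\ell)$. An error of either kind forces a relative estimation error of at least $c_1/5$. \qed

\end{document}
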